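\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cnt}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\PERM}{\mathsf{PERM}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\gap}{\mathrm{gap}}

\title{The Minimax Value of Deception against Count-Based Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A count-based learner chooses its action from the number of times we played each of ours in the last $m$ rounds of a $T$-round game. Ahmadi, Blum, Chakarov and Dutz asked how much can be gained by deceiving such a learner. We determine what \emph{every} such learner must concede, provided that it learns to best respond to i.i.d.\ play. Fix a game in which the learner's payoff columns are distinct, and let $m\to\infty$ with $T/m\to\tau\in[1,\infty]$. We show that the minimax payoff per round converges to the value of a continuous-time control problem. A perturbed form of Empirical Risk Minimization concedes no more than this value, and one randomized strategy, which uses $m$ but not the learning rule, earns it.

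For $\tau=\infty$, this strategy wins almost every round of Rock--Paper--Scissors, however the learner randomizes. In almost every zero-sum game without a pure saddle point, a linear deception bonus is unavoidable exactly when $\tau>1$. For $\tau=\infty$ we solve the control problem in almost every game where the learner has two actions, and in zero-sum games where we have two. Finally, for nonnegative payoffs, a fixed number of actions and fixed $\eps>0$, we give a $(1-\eps)$-approximation against an arbitrary count-based rule in time polynomial in $m$. The same ratio is achievable, up to regret sublinear in $T$, when the rule is unknown. The previous ratio for both problems was $1/2$.
\end{abstract}

\section{Introduction}

This paper asks how much of the power of deception survives when the opponent may defend itself. Ahmadi et al.~\cite{abcd} model deception as a repeated game between an \emph{optimizer} and a \emph{count-based} learner, whose mixed action depends only on how often the optimizer played each action in the last $m$ rounds. Their main example is Empirical Risk Minimization ($\ERM$), which best responds to these counts. Since $\ERM$ is deterministic, one might suspect that its weakness is predictability, and that a randomized rule such as Hedge would be safe. In zero-sum games with unlimited memory this is correct. Is it correct for a learner who forgets? Which count-based rule is hardest to deceive, and how much does it concede? Must the optimizer know which rule it faces?

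These questions need some requirement that the opponent learns, since a rule that ignores the counts cannot be misled. We require only that it learn to best respond to \emph{non-deceptive} play, that is, to independent draws from a fixed mixed strategy. The rule may otherwise be arbitrary.

Rock--Paper--Scissors shows what can happen. Suppose the optimizer plays each of the three actions for $m/3$ rounds, and then repeats. Every action that enters the opponent's memory equals the one that leaves it, so the counts stay frozen at a three-way tie. Small edits at the block boundaries can tilt the frozen counts in a different direction during each block. The opponent then sees a small but statistically convincing bias, and its best response to that bias loses to the action actually being played. We show that no count-based rule that learns can escape this.

\subsection{Our Contributions}

Throughout, payoffs lie in $[0,1]$ and the opponent's payoff columns are distinct. In asymptotic statements the game is fixed, $m\to\infty$, and $T/m\to\tau\in[1,\infty]$. Unlimited memory is the case $m=T$.

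Our main result (Theorem~\ref{thm:main}) identifies the least payoff per round that a count-based learner can concede. It is the value $V_\tau$ of a control problem in continuous time. The optimal defense is to best respond after mixing the counts with a little uniform noise. The optimal attack is to plan against that defense and then inject the same kind of noise into one's own play. The attack uses the game, $m$, $T$ and a bound on the learner's error against i.i.d.\ play, but nothing else about the rule.

We then study $V_\tau$. The optimizer can in effect commit to a mixed strategy and break the opponent's ties \emph{after seeing its own realized action}, among the tied responses that a small perturbation can single out (Theorem~\ref{thm:ties}). As a result, in almost every zero-sum game without a pure saddle point, forgetting any constant fraction of the horizon forces a linear deception bonus. For $\tau=\infty$, controlling ties is optimal in almost every game where the opponent has two actions (Theorem~\ref{thm:lp}). When the optimizer has two actions, and each pays more the less often it was recently used, we prove for every $m$ that some optimal cycle has at most two blocks (Theorem~\ref{thm:wave}). This gives a formula for $V_\infty$ in zero-sum games with two optimizer actions.

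Finally, we answer the two algorithmic questions left open in~\cite{abcd}, for arbitrary count-based rules. For a fixed number of actions and fixed $\eps$, we improve their $1/2$-approximation to $1-\eps$ in time polynomial in $m$ (Theorem~\ref{thm:ptas}). This also makes a near-optimal version of our attack efficient. We obtain the same ratio, up to sublinear regret, against an unknown rule (Theorem~\ref{thm:learn}).

\subsection{Related Work}

\paragraph{Optimizing against Online Learners.}
Following Braverman et al.~\cite{bmsw}, Deng, Schneider and Sivan~\cite{dss} showed that mean-based learners with unlimited memory can be pushed beyond the Stackelberg value. They expressed the optimal payoff as a control problem, and our $V_1$ is a version of that problem. Theorem~\ref{thm:main} adds limited memory, applies to rules that need not be mean-based, and gives an explicit optimal defense. Planning against particular learners is NP-hard when the number of actions grows~\cite{add,adr,abcd}. Our efficient algorithms keep this number fixed.

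\paragraph{Learners with Bounded Recall.}
Besides~\cite{abcd}, the closest work is that of Schneider and Vodrahalli~\cite{sv}, which follows a result of Zapechelnyuk~\cite{zap} on better-reply dynamics. They show that a mean-based learner on a sliding window can be forced to have regret $1/18-o(1)$ per round. They also show that symmetric rules have constant regret, by arguing that a symmetric no-regret rule would have to behave like a mean-based one. Their example already contains a stretch in which entering and leaving rewards cancel. We determine the minimax payoff game by game. As a corollary, for rules that learn i.i.d.\ play, the optimal worst-case regret with $k$ actions and $\tau=\infty$ is exactly $1-1/k$ per round.

\paragraph{Planning and Bandits with Memory.}
Our defense is a variant of Hannan's perturbed best response~\cite{hannan,kv}. Our approximation scheme combines the shifting technique~\cite{hm,baker} with an extension of the two-block dynamic program of~\cite{abcd}. Malik, Li and Singh~\cite{mls} obtain square-root regret, without computational efficiency, when an action's reward depends on its own count in a window. Our learning algorithm uses the standard idea of passing optimistic estimates to an approximation algorithm~\cite{cwy}.

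\section{Model}

The optimizer $A$ has a set $\A$ of $k=k_A\ge2$ actions, and the opponent $B$ has a set $\B$ of $k_B\ge 2$ actions. The utilities $u^A,u^B:\A\times\B\to[0,1]$ are extended linearly to vectors. We write $\Delta=\Delta(\A)$ and identify action $a$ with the unit vector $e_a$. We assume that the columns $u^B(\cdot,b)$ are distinct. A game is \emph{zero-sum} if $u^A+u^B=1$. The set of best responses to $x\in\Delta$ is $\BR(x)$.

\subsection{Opponent Strategies}

The game lasts $T$ rounds and the opponent has memory $m$, where $2\le m\le T$. Let $\Cnt_n$ be the set of vectors in $\mathbb{Z}_{\ge0}^{\A}$ with sum $n$, so that $|\Cnt_n|=\binom{n+k-1}{k-1}$. The \emph{window} of round $t$ consists of the preceding $n_t=\min(m,t-1)$ rounds, and $c_t\in\Cnt_{n_t}$ counts the optimizer's actions in it.

\begin{definition}[Count-based rule~\cite{abcd}]
A count-based rule is a map $f$ from count vectors to $\Delta(\B)$. In round $t$ the opponent draws its action from $f(c_t)$ with fresh randomness.
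\end{definition}

The rule $\ERM$ plays an element of $\BR(c_t/n_t)$, breaking ties in a fixed order. Its action in round~1 is arbitrary, and the same holds for the following variant.

\begin{definition}[Perturbed ERM]
For $\lambda\in(0,1)$, the rule $\PERM_\lambda$ draws $z$ uniformly from $\Delta$ and best responds to $(1-\lambda)c_t/n_t+\lambda z$.
\end{definition}

Since the columns are distinct, this best response is unique with probability one. To measure how well a rule learns, let $\gap(x,\beta)=\max_b u^B(x,b)-u^B(x,\beta)$.

\begin{definition}[Risk]
Draw $x$ uniformly from $\Delta$, and let the optimizer play i.i.d.\ from $x$. The \emph{risk} of $f$ is
\[
\rho(f)=\frac1T\sum_{t=1}^T\E\,\gap(x,f(c_t)).
\]
\end{definition}

By bounded convergence, the risk tends to zero whenever the regret per round against each fixed mixed strategy does. In particular, $\rho(\ERM)\le4\sqrt{k/m}$ and $\rho(\PERM_\lambda)\le2\lambda+4\sqrt{k/m}$ (Appendix~\ref{app:main}).

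\subsection{Deception and the Non-Deceptive Benchmark}

An action sequence $\ba=(a_1,\dots,a_T)$ earns $P(\ba,f)=\sum_t u^A(a_t,f(c_t))$ in expectation. Let $\OPT(f)=\max_{\ba}P(\ba,f)$. The Stackelberg value is $\St=\max_{x}\max_{b\in\BR(x)}u^A(x,b)$. As in~\cite{abcd}, the \emph{deception bonus} against $f$ is $\OPT(f)-T\cdot\St$. In a zero-sum game, $\St$ is the value of the game.

\section{The Minimax Value of Deception}\label{sec:main}

We measure time in units of the memory length. A \emph{schedule} of length $\tau$ is a step function $\alpha:[0,\tau]\to\Delta$ with finitely many pieces. For $s>0$, let $x_\alpha(s)$ be the average of $\alpha$ over $[\max(0,s-1),s]$. Set $g_\alpha(s)=u^A(\alpha(s),b)$ if $b$ is the unique best response to $x_\alpha(s)$, and $g_\alpha(s)=0$ if there is a tie.

\begin{definition}[Deception value]
Taking the supremum over schedules of length $\tau$, let
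\[
\Phi(\tau)=\sup_\alpha\int_0^\tau g_\alpha(s)\,ds,\qquad V_\tau=\frac{\Phi(\tau)}{\tau},\qquad V_\infty=\lim_{\tau\to\infty}V_\tau .
\]
\end{definition}

Cutting or joining schedules affects $g_\alpha$ for at most one unit of time. Hence $\Phi+1$ is subadditive, and the limit exists by Fekete's lemma. Also $\Phi$ is $1$-Lipschitz, so $V_\tau$ is continuous on $[1,\infty]$.

The \emph{$\lambda$-noisy version} of a sequence $\ba$ is the following random sequence. Draw $z$ uniformly from $\Delta$, once. Then, independently in each round $t$, play $a_t$ with probability $1-\lambda$ and a fresh sample from $z$ otherwise.

\begin{theorem}\label{thm:main}
Fix a game with distinct opponent columns. Let $m\to\infty$ and $T/m\to\tau\in[1,\infty]$, and let $r\to0$ with $r\sqrt m\to\infty$. Let $\mathcal R$ be the set of count-based rules with memory $m$ and risk at most $r$. Then
\[
\frac1T\min_{f\in\mathcal R}\OPT(f)\;\longrightarrow\;V_\tau .
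\]
More precisely:
\begin{enumerate}
\item[(a)] The rule $\PERM_{1/\sqrt m}$ belongs to $\mathcal R$ for large $m$, and $\OPT(\PERM_{1/\sqrt m})/T\to V_\tau$.
\item[(b)] Let $\lambda=r^{1/(k+2)}$, fix $\eps\in[0,1)$, and suppose $P(\ba,\PERM_\lambda)\ge(1-\eps)\OPT(\PERM_\lambda)$. Then the $\lambda$-noisy version of $\ba$ earns at least $((1-\eps)V_\tau-o(1))T$ in expectation, uniformly over $f\in\mathcal R$.
\end{enumerate}
\end{theorem}

The limit does not depend on how fast $r$ tends to zero. Thus every sequence of rules with vanishing risk concedes at least $V_\tau-o(1)$ per round. For $\eps>0$, Theorem~\ref{thm:ptas} finds the sequence in (b) with $m^{O(k/\eps)}$ operations. Here evaluating $\PERM_\lambda$ only requires volumes of polytopes in a fixed dimension.

The proof rests on two lemmas. A rule of small risk must nearly best respond on most count vectors, although it may behave arbitrarily on the rest. The noise spreads the counts over a sizable part of $\Cnt_{n_t}$, so the exceptions are rarely met. It therefore makes every such rule imitate $\PERM_\lambda$.

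\begin{lemma}\label{lem:transfer}
There is a constant $K$, depending only on the game, such that for all $m\le T$, $\lambda\in(0,1)$, sequences $\ba$ and count-based rules $f$, the $\lambda$-noisy version $\tilde\ba$ satisfies
\[
\E\,P(\tilde\ba,f)\ge(1-\lambda)P(\ba,\PERM_\lambda)-KT\sqrt{\lambda^{-k}\bigl(\rho(f)+m^{-1/2}\bigr)} .
\]
\end{lemma}

In the other direction, the perturbation used by $\PERM_\lambda$ is one that the optimizer could have played itself. It smooths the response without giving the optimizer any new option.

\begin{lemma}\label{lem:limit}
If $m\to\infty$, $T/m\to\tau\in[1,\infty]$ and $m^{-1/2}\le\lambda\to0$, then $\OPT(\PERM_\lambda)/T\to V_\tau$.
\end{lemma}

The proofs are in Appendix~\ref{app:main}.

\section{Structural Properties of the Deception Value}\label{sec:structure}

We now bound $V_\tau$ and compute it in several classes of games. The theorems of this section are proved in Appendix~\ref{app:structure}.

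\subsection{Controlling Ties}

Let $\BR^\circ(x)$ be the set of $b\in\BR(x)$ that are the \emph{unique} best response to some mixed strategy supported within the support of $x$. When this set is nonempty, define
\[
W(x)=\sum_{a}x_a\max_{b\in\BR^\circ(x)}u^A(a,b).
\]
In the Stackelberg value, the maximum stands outside the sum. Here a different response may be chosen for each action.

Call a game \emph{regular} if $\BR^\circ(x)=\BR(x)$ for all $x$. Almost every $u^B$ gives a regular game. Indeed, regularity holds if
\[
\max_{x\in\Delta(I)}\min_{b'\ne b}\,[u^B(x,b)-u^B(x,b')]\ne0
\]
for every $b$ and every nonempty $I\subseteq\A$. Adding a constant to column $b$ shifts this quantity by that constant, so it vanishes only on a null set.

\begin{theorem}\label{thm:ties}
If $\BR^\circ(x)\neq\emptyset$, then $V_\tau\ge(1-1/\tau)W(x)$ for all $\tau\in[1,\infty]$. If moreover the game is zero-sum with value $v$ and $x$ is a maximin strategy, then
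\[
\frac v\tau+\Bigl(1-\frac1\tau\Bigr)W(x)\;\le\;V_\tau\;\le\;\frac v\tau+\Bigl(1-\frac1\tau\Bigr).
\]
\end{theorem}

In Rock--Paper--Scissors with payoffs $1,\frac12,0$, the uniform strategy has $W(x)=1$. Hence $V_\tau=1-\frac1{2\tau}$. When $m\to\infty$ and $T/m\to\infty$, the optimizer wins all but $o(T)$ rounds in expectation against any rules of vanishing risk.

\begin{corollary}\label{cor:threshold}
In a regular zero-sum game without a pure saddle point, $V_\tau>\St$ if and only if $\tau>1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:ties}, it suffices to find a maximin $x$ with $W(x)>v$. Choose $(x,b)$ attaining $\St=v$, with $x$ a vertex of the polytope $\{x':b\in\BR(x')\}$. Suppose $b$ were the only best response to $x$. The polytope would then coincide with $\Delta$ near $x$. So $x$ would be pure and would maximize $u^A(\cdot,b)$ over $\Delta$, giving a saddle point.

Hence there is a second best response $b'$. By regularity, $b$ and $b'$ differ on the support of $x$. Since $u^A(x,b)=u^A(x,b')=v$, some action in that support does strictly better against $b'$. Therefore $W(x)>v$.
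\end{proof}

\subsection{An Upper Bound, and Opponents with Two Actions}

Let $U$ be the maximum of $\sum_{a,b}p_{ab}u^A(a,b)$ over $x\in\Delta$ and $p,w\in\mathbb{R}_{\ge0}^{\A\times\B}$, subject to
\begin{equation}\label{eq:lp}
\sum_b p_{ab}\le x_a,\qquad p_{ab}\le w_{ab}\le x_a,\qquad \sum_a w_{ab}\,[u^B(a,b)-u^B(a,b')]\ge0
\end{equation}
for all values of the free indices. Here $p_{ab}$ is the frequency of the outcome $(a,b)$. The vector $w_{\cdot b}$ records the contents of disjoint windows that persuaded the opponent to play $b$.

\begin{theorem}\label{thm:lp}
We have $\OPT(\ERM)\le(U+2k_B/m)T$, and $V_\tau\le U$ for all $\tau\in[1,\infty]$. If the game is regular and $k_B=2$, then
\[
V_\infty=U=\sup_x W(x),
\]
and $\OPT(\ERM)/T$ tends to this value as $m\to\infty$ and $T/m\to\infty$.
\end{theorem}

In the latter games, randomization gives a forgetful opponent no asymptotic protection at all. The theorem also yields two sharp worst-case bounds. Regret below is measured against the opponent's best fixed action in hindsight.

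\begin{corollary}\label{cor:sharp}
In every game, $V_\tau\le k_B\cdot\St$, and $\ERM$ has regret at most $(1-1/k_B+2k_B/m)T$. For every $k_B$ there is a game with $V_\infty=k_B\cdot\St>0$ in which, as $m\to\infty$ and $T/m\to\infty$, any rules of vanishing risk have worst-case regret at least $(1-1/k_B-o(1))T$.
\end{corollary}
\begin{proof}
In~\eqref{eq:lp}, $b$ is a best response to $w_{\cdot b}$, which has mass at most one. So each $b$ contributes at most $\St$ to $U$.

The proof of Theorem~\ref{thm:lp} turns any play against $\ERM$ into a feasible point whose $p$ accounts for all but $2k_BT/m$ rounds. Fix $b^*$, and let $\beta=u^B(x,b^*)$. For $b\neq b^*$ put $d_a=u^B(a,b^*)-u^B(a,b)$. Then
\[
\sum_a p_{ab}d_a\le\sum_a w_{ab}(d_a)_+\le\sum_a w_{ab}(-d_a)_+\le1-\beta .
\]
These rounds thus contribute at most $\min\{\beta,(k_B-1)(1-\beta)\}\le1-1/k_B$ to the regret per round.

For tightness, take the zero-sum game with $\A=\B$ and $u^A(a,b)=\mathbf 1[a=b]$. Here $\St=1/k_B$ and the uniform strategy has $W(x)=1$, so $V_\infty=1$. By Theorem~\ref{thm:main} the opponent can be held to $o(T)$. Some fixed column always earns at least $(1-1/k_B)T$.
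\end{proof}

\begin{table}[ht]
\centering
\caption{Two games in which the opponent guesses the optimizer's action or passes.}
\label{tab:games}
\medskip
\begin{tabular}{c|c|c|c|}
 & guess 0 & pass & guess 1\\\hline
0 & $(0,1)$ & $(0,2/3)$ & $(1,0)$\\\hline
1 & $(1,0)$ & $(0,2/3)$ & $(0,1)$\\\hline
\end{tabular}
\qquad
\begin{tabular}{c|c|c|c|}
 & guess 0 & pass & guess 1\\\hline
0 & $(2/3,1)$ & $(0,2/3)$ & $(2/3,0)$\\\hline
1 & $(2/3,0)$ & $(1,2/3)$ & $(2/3,1)$\\\hline
\end{tabular}
\end{table}

\begin{proposition}
With three opponent actions, $V_\infty$ can exceed $\sup_xW(x)$. Also $V_1$ can exceed $\St$, so in general-sum games even unlimited memory need not protect count-based rules of vanishing risk.
\end{proposition}
\begin{proof}
In both games of Table~\ref{tab:games}, passing is a best response exactly when the frequency of action $1$ is in $[\frac13,\frac23]$. In the left game, $\sup_xW(x)=\frac13$. Alternate the two actions in blocks of length $h\in(\frac23,1)$. The opponent guesses wrongly during the first $\frac13$ time units of each block after the first two. Letting $h\to\frac23$ gives $V_\infty\ge\frac12$.

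In the right game, $\St=\frac23$. Play $0$ until time $\frac13$ and $1$ afterwards. The opponent guesses $0$ until time $\frac12$ and then passes, so $V_1\ge\frac56$.
\end{proof}

\subsection{Optimizers with Two Actions}

Let $\A=\{0,1\}$ and fix a rule $f$. For a full window, let $\phi(y)$ be the expected payoff of action $1$ when the window holds $y$ zeros. Let $\psi(y)$ be the expected payoff of action $0$ when it holds $y$ ones. Call $f$ \emph{monotone} if $\phi$ and $\psi$ are nondecreasing.

A \emph{wave} is a cycle of $q$ zeros followed by $p$ ones, where $1\le p,q\le m$ and $p+q\ge m$. Once the window is full, each repetition earns
\[
S(p,q)=\sum_{j=0}^{p-1}\phi(\min(q,m-j))+\sum_{i=0}^{q-1}\psi(\min(p,m-i)).
\]
Let $\mu$ be the largest of $\phi(0)$, $\psi(0)$ and the wave averages $S(p,q)/(p+q)$. The first two are the payoffs of constant play. With prefix sums, $\mu$ can be found in $O(m^2)$ time.

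\begin{theorem}\label{thm:wave}
If $k_A=2$ and $f$ is monotone, then no periodic sequence has average payoff above $\mu$. Consequently $\OPT(f)\le\mu T+m$, and repeating the best wave or constant action earns at least $\OPT(f)-4m$.
\end{theorem}

For $y\in[0,1]$, let $\bar\phi(y)$ be the largest payoff of action $1$ against a best response to the strategy that puts probability $y$ on action $0$. Define $\bar\psi$ in the same way with the actions exchanged.

\begin{corollary}
In a zero-sum game with $k_A=2$,
\[
V_\infty=\sup_{\substack{p,q\in[0,1]\\p+q\ge1}}\frac1{p+q}\left[\int_0^p\bar\phi(\min(q,1-s))\,ds+\int_0^q\bar\psi(\min(p,1-s))\,ds\right],
\]
and $\OPT(\ERM)/T$ tends to this value as $m\to\infty$ and $T/m\to\infty$.
\end{corollary}
\begin{proof}
Let $b$ and $b'$ be best responses when action $0$ has probability $y$ and $y'>y$. The difference $u^A(\cdot,b)-u^A(\cdot,b')$ is affine in that probability, nonpositive at $y$ and nonnegative at $y'$. Hence $u^A(1,b)\le u^A(1,b')$ and $u^A(0,b)\ge u^A(0,b')$. So $\ERM$ is monotone, and $\bar\phi,\bar\psi$ are nondecreasing.

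Let $Z$ be the displayed supremum. Constant play corresponds to $(p,q)=(1,0)$ and $(0,1)$. Comparing monotone sums with integrals gives $\mu\le Z+2/m$ for $\ERM$. By Theorems~\ref{thm:main} and~\ref{thm:wave}, every limit point of $\OPT(\ERM)/T$ lies in $[V_\infty,Z]$.

Conversely, fix $(p,q)$. Only finitely many frequencies produce a tie. Slightly increase whichever of $p,q$ are below $1$, so as to avoid those frequencies. The schedule alternating blocks of these lengths then has finitely many ties per period. Its payoff per period is the bracketed expression at the new lengths, which is at least the original one. Thus $V_\infty\ge Z$.
\end{proof}

\section{An Approximation Scheme for Count-Based Learners}\label{sec:ptas}

From now on $f$ is an arbitrary count-based rule, with no assumption on its risk. Write $N=|\Cnt_m|\le(m+1)^{k-1}$. Table~\ref{tab:summary} compares our algorithms with those of~\cite{abcd}.

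\begin{table}[ht]
\centering
\caption{Planning against a known rule. Costs count arithmetic operations and evaluations of the rule, and exclude writing out the $T$ actions.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Result & Guarantee & Cost & Setting\\
\midrule
\cite{abcd} & $\OPT/2$ & $m^{O(k)}$ & any rule\\
\cite{abcd} & $\OPT-O(k^m)$ & $k^{O(m)}$ & any rule\\
Theorem~\ref{thm:ptas} & $(1-\eps)\OPT$ & $m^{O(k/\eps)}$ & any rule\\
Theorem~\ref{thm:wave} & $\OPT-4m$ & $O(m^2)$ & $k=2$, monotone rule\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dynamic program for $L$ blocks.}
Consider $Lm$ rounds, starting from an empty window, in which round $t$ pays a given amount $R_t(c_t,a_t)$. Write the rounds as $L$ rows of length $m$, and process all rows together from left to right.

First guess the count vectors $d_1,\dots,d_L\in\Cnt_m$ of the rows. After $j$ columns, the state is the tuple of partial counts $p_1,\dots,p_L\in\Cnt_j$, with $p_\ell\le d_\ell$. Put $d_0=p_0=0$. The next round of row $\ell$ has window counts $d_{\ell-1}-p_{\ell-1}+p_\ell$. We therefore set $D[d_1,\dots,d_L]=0$ and
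\begin{equation}\label{eq:dp}
D[p_1,\dots,p_L]=\max_{a_1,\dots,a_L}\Bigl\{\sum_{\ell=1}^L R_{(\ell-1)m+j+1}(d_{\ell-1}-p_{\ell-1}+p_\ell,\,a_\ell)+D[p_1+e_{a_1},\dots,p_L+e_{a_L}]\Bigr\},
\end{equation}
where the maximum is over actions with $p_\ell+e_{a_\ell}\le d_\ell$. The optimum is the largest $D[0,\dots,0]$ over all guesses.

\paragraph{The algorithm.}
Let $L=\lceil1/\eps\rceil$. Divide the horizon into blocks of length $m$, the last possibly shorter.
\begin{enumerate}
\item For each $i\in\{1,\dots,L\}$, ignore the payoffs in blocks $i,i+L,i+2L,\dots$, and cut the horizon just before each ignored block.
\item Solve each resulting segment exactly with~\eqref{eq:dp}.
\item Output the concatenated solution for the best $i$.
\end{enumerate}

\begin{theorem}\label{thm:ptas}
For nonnegative payoffs, any count-based rule $f$ and any $\eps\in(0,1)$, the algorithm earns at least $(1-\eps)\OPT(f)$. It uses $O(L^2k^LmN^{2L})=m^{O(k/\eps)}$ operations and evaluations of $u^A(a,f(c))$.
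\end{theorem}

The proof is in Appendix~\ref{app:algs}.

\section{Deceiving an Unknown Opponent}\label{sec:learn}

Theorem~\ref{thm:main} guarantees $V_\tau$ without feedback, but a particular rule may concede more. Suppose the optimizer knows $m$, $T$ and its own payoffs, observes the opponent's actions, and wishes to compete with $\OPT(f)$.

Let $L=\lceil1/\eps\rceil$, and play in episodes of $Lm$ rounds. Call a round \emph{counted} if it is not among the first $m$ of its episode. Before each episode, let $n(c)$ be the number of earlier counted rounds with window counts $c$. Let $\hat R(c,a)$ be the mean of $u^A(a,b)$ over the responses $b$ seen in those rounds. Define
\[
\tilde R(c,a)=\min\Bigl\{1,\ \hat R(c,a)+\sqrt{\ln(2kNT^2)/n(c)}\Bigr\},
\]
with $\tilde R(c,a)=1$ when $n(c)=0$. Use~\eqref{eq:dp} to play the episode that maximizes the sum of $\tilde R$ over its counted rounds. Play any final incomplete episode arbitrarily.

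\begin{theorem}\label{thm:learn}
For payoffs in $[0,1]$, $\eps\in(0,1)$ and any unknown count-based rule $f$ with known memory $m$, this algorithm earns in expectation at least
\[
(1-\eps)\OPT(f)-O\Bigl(\sqrt{NT\log(kNT)}+Nm/\eps\Bigr),
\]
using $m^{O(k/\eps)}$ operations per episode. If $f$ is known to lie in a finite family $\mathcal F$, a variant has error term $O(\sqrt{|\mathcal F|mT/\eps}+m/\eps)$.
\end{theorem}

The corresponding result of~\cite{abcd} has ratio $1/2$, and needs both a finite family and a ``blank'' action that clears the history. The proof is in Appendix~\ref{app:algs}.

\section{Discussion and Future Work}

Once a count-based opponent is required to learn non-deceptive play, the least it can concede is determined asymptotically by the game and the ratio $T/m$. Randomization removes the linear deception bonus in zero-sum games with unlimited memory. With a window much shorter than the horizon, it can fail completely. Such a learner needs some information about the order of play, as in the algorithm of~\cite{sv} that averages over window lengths.

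\paragraph{Open questions and future work.}
Lemma~\ref{lem:transfer} is quantitative, but we give no rate for the lower bound in Lemma~\ref{lem:limit}. Thus, although our attack is efficient and asymptotically near-optimal, we have no algorithm that approximates the number $V_\infty$ to a prescribed accuracy in every game. Is there one? Can the dependence on $1/\eps$ be removed from the exponent in Theorem~\ref{thm:ptas}? Finally, does Theorem~\ref{thm:wave} have an analogue in zero-sum games with three or more optimizer actions?

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

We use three elementary facts.
\begin{enumerate}
\item[(F1)] For $x,x'\in\Delta$, we have $|\gap(x,\beta)-\gap(x',\beta)|\le\|x-x'\|_1$.
\item[(F2)] If $C$ counts $n$ independent actions, then $\E\|C/n-\E C/n\|_1\le\sqrt{k/n}$. This holds because the variances of the coordinates of $C$ sum to at most $n$.
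\item[(F3)] If $z$ is uniform on $\Delta$, the count vector of $n$ samples from $z$ is uniform on $\Cnt_n$. This is the classical Dirichlet integral.
\end{enumerate}
Also $\frac1T\sum_{t=2}^T n_t^{-1/2}\le3/\sqrt m$. By (F1), a best response to $y$ has gap at most $\|x-y\|_1$ at $x$. Together with (F2), this gives the stated bounds on $\rho(\ERM)$ and $\rho(\PERM_\lambda)$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix $t\ge2$ and put $n=n_t$. Let $\rho_t$ be the $t$th summand in the definition of $\rho(f)$. Facts (F1)--(F3) give
\begin{equation}\label{eq:avg}
\frac1{|\Cnt_n|}\sum_{c\in\Cnt_n}\gap(c/n,f(c))\le\rho_t+\sqrt{k/n}.
\end{equation}

Let $c_t$ and $C_t$ be the window counts of $\ba$ and $\tilde\ba$. Condition on the set of resampled rounds in the window. If it has size $j$, then by (F3), $C_t$ is a fixed vector plus a uniform element of $\Cnt_j$. So for every $c$,
\begin{align*}
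\Pr[C_t=c]&\le\sum_{j=0}^n\binom nj\frac{\lambda^j(1-\lambda)^{n-j}}{|\Cnt_j|}\\
&=\frac1{|\Cnt_n|}\sum_{j=0}^n\binom{n+k-1}{j+k-1}\lambda^j(1-\lambda)^{n-j}\le\frac{\lambda^{1-k}}{|\Cnt_n|}.
\end{align*}
Given $z$, the actions of $\tilde\ba$ are independent, and $C_t/n$ has mean $y_t=(1-\lambda)c_t/n+\lambda z$. By~\eqref{eq:avg}, (F1) and (F2),
\begin{equation}\label{eq:gap}
\E\,\gap(y_t,f(C_t))\le\lambda^{1-k}\bigl(\rho_t+2\sqrt{k/n}\bigr).
\end{equation}

Next, near-ties at $y_t$ are unlikely. Let $d\ne0$ be the difference of two columns of $u^B$. If $d$ is not a constant vector, then $\langle z,d\rangle$ has a bounded density. If it is constant, then $\langle y_t,d\rangle$ equals that nonzero constant. Hence there is a $\Gamma$, depending only on the game, such that for every $\delta>0$ the probability that two columns score within $\delta$ of each other at $y_t$ is at most $\Gamma\delta/\lambda$.

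Let $q_t$ be the probability that the opponent's action in round $t$ is not the best response to $y_t$. Markov's inequality and~\eqref{eq:gap} give
\[
\frac1T\sum_{t=2}^Tq_t\le\frac{\Gamma\delta}{\lambda}+\frac{\lambda^{1-k}}{\delta}\bigl(\rho(f)+6\sqrt{k/m}\bigr).
\]
For the best $\delta$, the right side equals $2\sqrt{\Gamma\lambda^{-k}(\rho(f)+6\sqrt{k/m})}$.

The best response to $y_t$ has distribution $\PERM_\lambda(c_t)$. Whether round $t$ is resampled is independent of the opponent's action in that round. As payoffs are nonnegative, round $t$ earns at least $(1-\lambda)u^A(a_t,\PERM_\lambda(c_t))-q_t$ in expectation. Sum over $t\ge2$. Round~1 costs at most $1\le Tm^{-1/4}$, which is absorbed in $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\textbf{Upper bound.} Given $\ba$, let $\alpha$ be the schedule of length $T/m$ that equals $e_{a_t}$ on $I_t=[(t-1)/m,t/m)$. For $t\ge2$ and $s\in I_t$, we have $\|x_\alpha(s)-c_t/n_t\|_1\le2/n_t$. For each $z\in\Delta$, the function $\alpha_z=(1-\lambda)\alpha+\lambda z$ is also a schedule, and $x_{\alpha_z}=(1-\lambda)x_\alpha+\lambda z$.

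Two translates $p+\lambda\Delta$ and $p'+\lambda\Delta$ in the same hyperplane intersect in a simplex of scale $(\lambda-\|p-p'\|_1/2)_+$. Their uniform distributions are therefore within total variation distance $k\|p-p'\|_1/(2\lambda)$. For uniform $z$ and fixed $s$, a tie at $x_{\alpha_z}(s)$ has probability zero. It follows that for $t\ge2$ and $s\in I_t$,
\[
\E_z\,g_{\alpha_z}(s)\ge u^A(a_t,\PERM_\lambda(c_t))-\lambda-\frac{k}{\lambda n_t}.
\]
Integrate over $s$, and use $\sum_{t=2}^T1/n_t\le(2+\ln m)T/m$. Since $\ba$ was arbitrary,
\[
\frac{\OPT(\PERM_\lambda)}T\le V_{T/m}+\lambda+\frac1T+\frac{k(2+\ln m)}{\lambda m}=V_\tau+o(1).
\]

\textbf{Lower bound.} First let $\tau<\infty$. Fix a schedule $\alpha$ of length $\tau$, extended by a constant beyond $\tau$. Draw each $a_t$ independently from $\alpha((t-1)/m)$. Consider a time $s\in(0,\tau)$ that is not a breakpoint of $\alpha$ and at which $x_\alpha(s)$ has a unique best response. For $t=\lceil sm\rceil$, (F2) shows that $c_t/n_t\to x_\alpha(s)$ in probability. Since $\lambda\to0$, the opponent plays that best response with probability tending to one. So the expected payoff of round $t$ tends to $g_\alpha(s)$. Fatou's lemma now gives $\liminf\OPT(\PERM_\lambda)/m\ge\int_0^\tau g_\alpha$. Take the supremum over $\alpha$.

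For $\tau=\infty$, fix an integer $\sigma$ and repeat an optimal sequence for horizon $\sigma m$. Each copy loses at most $m$ because of the preceding copy. The lower limit of the payoff per round is thus at least $(\Phi(\sigma)-1)/\sigma$, which tends to $V_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:limit} and $\rho(\PERM_{1/\sqrt m})=O(m^{-1/2})$. In part (b), for large $m$ we have $m^{-1/2}\le r\le\lambda\to0$. Lemma~\ref{lem:limit} gives $P(\ba,\PERM_\lambda)\ge((1-\eps)V_\tau-o(1))T$. For every $f\in\mathcal R$, the error term in Lemma~\ref{lem:transfer} is at most $KT\sqrt{2r\lambda^{-k}}=\sqrt2K\lambda T=o(T)$. This proves (b). The limit follows from (a), and from (b) with $\eps=0$.
\end{proof}

\section{Proofs from Section~\ref{sec:structure}}\label{app:structure}

\subsection{Controlling Ties}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
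It suffices to treat finite $\tau$. For each action $i$ in the support of $x$, choose $b_i\in\BR^\circ(x)$ maximizing $u^A(i,b_i)$. Number these actions $1,\dots,h$ in decreasing order of $u^A(i,b_i)$. Let $q_i$ be a strategy, supported within the support of $x$, whose unique best response is $b_i$. Put $\xi_i=\eta(q_i-x)$. Here $\eta\in(0,1)$ is small enough that $x\pm\ell\xi_i\in\Delta$ for all $0\le\ell\le\tau$.

Fix $\theta\in(0,\frac1{2h})$. In period $[\ell,\ell+1)$, the schedule $\alpha$ plays the following for $i=1,\dots,h$ in turn:
\begin{enumerate}
\item $x+\ell\xi_i$ for time $\theta$ (the \emph{lead} interval);
\item $e_i$ for time $(1-2h\theta)x_i$ (the \emph{main} interval);
\item $x-\ell\xi_i$ for time $\theta$ (the \emph{trail} interval).
\end{enumerate}
Let $s$ lie in main interval $i$ of a period $\ell\ge1$. The window $[s-1,s]$ contains each position within a period exactly once. Its main intervals contribute $(1-2h\theta)x$. For $j\ne i$, the lead and trail intervals of $j$ come from the same period, so they contribute $2\theta x$. For $i$ itself, the lead interval comes from period $\ell$ and the trail interval from period $\ell-1$. They contribute $2\theta x+\theta\xi_i$. Therefore
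\[
x_\alpha(s)=x+\theta\xi_i=(1-\theta\eta)x+\theta\eta\,q_i ,
\]
and the unique best response is $b_i$.

As $\theta\to0$, the main intervals of each full period after the first earn $W(x)$. By our ordering, those of a final partial period earn at least their proportional share in the limit. Hence $\Phi(\tau)\ge(\tau-1)W(x)$.

Now let the game be zero-sum. For any schedule $\alpha'$, the function $H(s)=\min_bu^A(\int_0^s\alpha',b)$ is continuous, piecewise linear and nondecreasing. Apart from finitely many points of $(0,1)$, its derivative equals $g_{\alpha'}(s)$ whenever the best response is unique. Thus
\[
\int_0^1g_{\alpha'}\le H(1)\le v,
\]
and the first inequality is an equality if ties occupy a null set. This proves the upper bound.

For the lower bound, take $\alpha'=(1-\kappa)\alpha+\kappa z$. By Fubini's theorem, $z$ can be chosen so that ties occupy a null set. The first period of $\alpha$ averages to the maximin strategy $x$, so the first period of $\alpha'$ earns at least $(1-\kappa)v$. For small $\kappa$, the unique best responses in the later main intervals are unchanged. Let $\kappa\to0$ and then $\theta\to0$.
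\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Fix a sequence played against $\ERM$, and let $x$ be its empirical distribution. For each $b$, \emph{select} the last round in which the opponent plays $b$, and delete that round and its window. Repeat among the earlier rounds. The selected rounds are more than $m$ apart, so there are at most $2T/m$ of them. Their windows are disjoint and contain every other round in which $b$ is played.

Let $Tw_{ab}$ be the number of occurrences of $a$ in these windows. Let $Tp_{ab}$ be the number of unselected rounds with outcome $(a,b)$. The action $b$ is a best response to each of the windows, and hence to their sum. So $(x,p,w)$ satisfies~\eqref{eq:lp}, and the sequence earns at most $(U+2k_B/m)T$. Since $\ERM$ has vanishing risk, Theorem~\ref{thm:main} gives $V_\tau\le U$.

Now suppose the game is regular and $\B=\{b_1,b_2\}$. Put $d_a=u^B(a,b_1)-u^B(a,b_2)$. Regularity at $e_a$ gives $d_a\ne0$. Let $b(a)$ be the best response to $a$, and $\bar b(a)$ the other column. For a vector $y\ge0$, write $y^{\pm}=\sum_ay_a(\pm d_a)_+$.

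Take a feasible point of~\eqref{eq:lp}, and let $\pi_a=p_{a,\bar b(a)}$. The constraints for $b_2$ give
\[
\pi^+\le w_{\cdot b_2}^+\le w_{\cdot b_2}^-\le x^- .
\]
Symmetrically $\pi^-\le x^+$. Since $\pi\le x$, both $\pi^+$ and $\pi^-$ are at most $\min(x^+,x^-)$. These two quantities involve disjoint sets of coordinates. So there is a vector $y$ with $\pi\le y\le x$ and $y^+=y^-=\min(x^+,x^-)$. Both columns are best responses to $y$. The objective is at most
\[
\sum_ay_a\max_bu^A(a,b)+\sum_a(x_a-y_a)\,u^A(a,b(a)).
\]
By regularity, this is a convex combination of the numbers $W(e_a)$ and, if $y\neq0$, of $W(y/\|y\|_1)$. Therefore $U\le\sup_{x'}W(x')\le V_\infty\le U$, where the middle inequality is Theorem~\ref{thm:ties}. The limit for $\ERM$ follows from the first part and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Optimality of Waves}

We work with two-sided periodic binary sequences, and sums over rounds range over one period. Let $y_t$ be the number of zeros among the $m$ rounds before $t$. The next lemma treats the case in which ones only earn and zeros only pay.

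\begin{lemma}\label{lem:charge}
Let $\gamma,h:\{0,\dots,m\}\to[0,\infty)$ be nondecreasing, with $\gamma(0)=0$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_{j=0}^{m-1}\gamma(\min(q,m-j))\le\sum_{i=0}^{q-1}h(i)\qquad\text{for }q=1,\dots,m.
\end{equation}
Then every periodic sequence satisfies $\sum_{t:a_t=1}\gamma(y_t)\le\sum_{t:a_t=0}h(y_t)$.
\end{lemma}
\begin{proof}
Put $d_\theta=\gamma(\theta)-\gamma(\theta-1)$. The left side of~\eqref{eq:hyp} equals $\sum_{\theta=1}^q(m+1-\theta)d_\theta$. Starting from $0$, lay out consecutive half-open intervals $I_0,\dots,I_{m-1}$ of lengths $h(i)$. Again starting from $0$, lay out $J_1,\dots,J_m$ of lengths $(m+1-\theta)d_\theta$. Condition~\eqref{eq:hyp} implies that $J_\theta\subseteq I_0\cup\dots\cup I_{\theta-1}$.

Choose a uniformly random point in each nonempty $I_i$. If it falls in $J_\theta$, set $\theta(i)=\theta$; otherwise leave $\theta(i)$ undefined. Where it is defined, $\theta(i)$ is nondecreasing in $i$ and exceeds $i$.

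For each round $t$ with $a_t=1$ and each $i$ with $\theta(i)\le y_t$, let round $t$ charge
\[
\frac{h(i)}{m+1-\theta(i)}
\]
to the $(i+1)$st most recent zero. That zero lies in the window of $t$, because $i<y_t$. The expected total charged by round $t$ is
\[
\sum_{\theta\le y_t}\sum_i\frac{|I_i\cap J_\theta|}{m+1-\theta}=\sum_{\theta\le y_t}d_\theta=\gamma(y_t).
\]

Consider a zero in round $s$ that is charged at all. Let $t$ be the last round that charges it, using index $i$. Every round that charges it is a one in $(s,t]$. There are at most $m-y_t+1\le m+1-\theta(i)$ such rounds. Each uses an index at most $i$, and so charges at most $h(i)/(m+1-\theta(i))$. The total is at most $h(i)$. This is at most $h(y_s^+)$, where $y_s^+$ is the number of zeros among the $m$ rounds \emph{after} $s$.

It remains to check that $\sum_{s:a_s=0}h(y_s^+)=\sum_{s:a_s=0}h(y_s)$. Fix $y$, and consider the stretches of $m$ rounds with exactly $y$ zeros. Those preceded by $0$ and followed by $1$ are as numerous as those preceded by $1$ and followed by $0$. Indeed, they correspond to the steps from $y+1$ to $y$, and from $y$ to $y+1$, of the number of zeros in a sliding stretch of $m+1$ rounds. Hence equally many of these stretches are preceded and followed by a zero, as required.
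\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
Subtract $\mu$ from $\phi$ and $\psi$. Then $\phi(0)\le0$, $\psi(0)\le0$, and $S(p,q)\le0$ for every wave. We must show that every periodic sequence has total payoff at most $0$.

\smallskip\noindent\textbf{Splitting the payoffs.}
For $(\beta_1,\beta_0)\in[\phi(0),0]\times[\psi(0),0]$, write
\[
\phi=(\phi-\beta_1)_++\min(\phi,\beta_1),\qquad\psi=\min(\psi,\beta_0)+(\psi-\beta_0)_+ .
\]
For $1\le p,q\le m$, define
\begin{align*}
X_q&=\sum_{j=0}^{m-1}\bigl(\phi(\min(q,m-j))-\beta_1\bigr)_++\sum_{i=0}^{q-1}\min(\psi(m-i),\beta_0),\\
Y_p&=\sum_{i=0}^{m-1}\bigl(\psi(\min(p,m-i))-\beta_0\bigr)_++\sum_{j=0}^{p-1}\min(\phi(m-j),\beta_1).
\end{align*}
Let $X=\max_qX_q$ and $Y=\max_pY_p$. If $X\le0$, apply Lemma~\ref{lem:charge} with $\gamma=(\phi-\beta_1)_+$ and $h(y)=-\min(\psi(m-y),\beta_0)$. It shows that the first parts of $\phi$ and $\psi$ together contribute at most $0$. If $Y\le0$, the same lemma with the actions exchanged handles the second parts. So it suffices to find a point at which $X\le0$ and $Y\le0$.

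\smallskip\noindent\textbf{A connected set of candidates.}
Let $\Omega$ be the set of points of the rectangle such that, for every $y$, either $\phi(y)\le\beta_1$ or $\psi(m-y)\le\beta_0$. We claim that $(0,0)\in\Omega$. If $\phi(y)$ and $\psi(m-y)$ were both positive, then $1\le y\le m-1$, and
\[
S(m-y,y)=(m-y)\phi(y)+y\,\psi(m-y)>0,
\]
a contradiction. The set $\Omega$ is closed under increasing either coordinate within the rectangle, so it is connected.

\smallskip\noindent\textbf{At each point of $\Omega$, either $X\le0$ or $Y\le0$.}
Suppose that $X_q>0$ and $Y_p>0$. Their second sums are nonpositive, so $\phi(q)>\beta_1$ and $\psi(p)>\beta_0$. The definition of $\Omega$ gives $\psi(m-q)\le\beta_0$ and $\phi(m-p)\le\beta_1$. In particular $q>m-p$, so $(p,q)$ is a wave.

In the first sum of $X_q$, the terms with $j\ge p$ vanish. For $j<p$, the inequality $\phi(q)>\beta_1$ gives
\[
\bigl(\phi(\min(q,m-j))-\beta_1\bigr)_++\min(\phi(m-j),\beta_1)=\phi(\min(q,m-j)).
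\]
The symmetric statements hold for $\psi$. Thus $X_q+Y_p=S(p,q)\le0$, a contradiction.

\smallskip\noindent\textbf{Each inequality holds somewhere in $\Omega$.}
If $\phi\le0$ everywhere, then $X\le0$ at $(0,0)$. Otherwise let $y\ge1$ be the least integer with $\phi(y)>0$. Take $\beta_1=0$ and $\beta_0=\psi(m-y)$. We have $\beta_0\le0$ because $(0,0)\in\Omega$, and monotonicity shows that this point lies in $\Omega$. For $q<y$, the first sum of $X_q$ vanishes, so $X_q\le0$. For $q\ge y$, put $p=m-y+1$. Then
\[
X_q=\sum_{j=0}^{p-1}\phi(\min(q,m-j))+\sum_{i=0}^{q-1}\psi(\min(p-1,m-i))\le S(p,q)\le0 .
\]
Symmetrically, $Y\le0$ at some point of $\Omega$.

\smallskip\noindent\textbf{Conclusion.}
The functions $X$ and $Y$ are continuous. Hence $\{X\le0\}$ and $\{Y\le0\}$ are nonempty closed subsets of the connected set $\Omega$ that cover it, and they must intersect. This proves the claim about periodic sequences.

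Return to the original payoffs. Extending a sequence of length $T$ periodically changes only the windows of its first $m$ rounds, so $\OPT(f)\le\mu T+m$. The best cycle has length at most $2m$. Discarding the first $m$ rounds and one incomplete cycle, we see that repeating it earns at least $\mu T-3m$.
\end{proof}

\section{Proofs from Sections~\ref{sec:ptas} and~\ref{sec:learn}}\label{app:algs}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For a fixed guess, paths from $(0,\dots,0)$ to $(d_1,\dots,d_L)$ in~\eqref{eq:dp} correspond bijectively to action sequences with these row counts. The weight of a path is the payoff of its sequence, so the program is exact. There are $N^L$ guesses, $O(mN^L)$ states for each guess, and at most $k^L$ transitions from each state. Each transition costs $O(L)$ evaluations and operations on count vectors.

Fix $i$. The window of every round that is not ignored lies within that round's segment, so the segments can be optimized independently. Each has at most $Lm$ rounds, and shorter ones are padded with rounds that pay zero. All segments except the first and last are identical. Hence three calls to~\eqref{eq:dp} suffice for each $i$.

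Each block is ignored for exactly one $i$. So for some $i$, the ignored blocks carry at most $\OPT(f)/L$ of an optimal sequence's payoff. For that $i$ the algorithm earns at least $(1-1/L)\OPT(f)$ in the other blocks. The ignored blocks pay a nonnegative amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Put $R(c,a)=u^A(a,f(c))$. Let $M\le(L-1)m$ be the largest possible sum of $R$ over the counted rounds of an episode. After round $m$, any stretch of at most $(L-1)m$ rounds earns at most $M$. Hence $\OPT(f)\le m+M+TM/((L-1)m)$. With $E=\lfloor T/(Lm)\rfloor$ episodes, this gives
\begin{equation}\label{eq:episodes}
EM\ge(1-1/L)\OPT(f)-2Lm .
\end{equation}

Let $\Lambda=\ln(2kNT^2)$. The successive responses to a given $c$ can be drawn in advance, i.i.d.\ from $f(c)$. Apply Hoeffding's inequality with a union bound over $c$, $a$ and sample sizes up to $T$. With probability at least $1-1/T$, throughout the game,
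\[
R(c,a)\le\tilde R(c,a)\le R(c,a)+\min\bigl\{1,\,2\sqrt{\Lambda/n(c)}\bigr\}.
\]
On this event, the sum of $\tilde R$ over the counted rounds of each chosen episode is at least $M$. The $j$th counted visit to $c$ uses $n(c)\ge j-Lm$ samples. If $c$ has $T_c$ counted visits in all, the total overestimate is at most
\[
\sum_{c\in\Cnt_m}\bigl(Lm+4\sqrt{\Lambda T_c}\bigr)\le NLm+4\sqrt{\Lambda NT}.
\]
The failure event costs at most $1$ in expectation. Together with~\eqref{eq:episodes}, this proves the first claim.

For a finite family we follow the reduction of~\cite{abcd}. Compute an optimal episode for each rule in $\mathcal F$ by~\eqref{eq:dp}, and treat these episodes as arms. The counted payoffs of an arm are i.i.d.\ and lie in $[0,Lm]$, and the best arm has mean $M$. For $|\mathcal F|$ arms with rewards in $[0,1]$, the algorithm MOSS has expected regret $O(\sqrt{|\mathcal F|E})$ over $E$ pulls~\cite{ab}. Rescaling by $Lm$ and applying~\eqref{eq:episodes} proves the second claim.
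\end{proof}

\end{document}
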